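# Convex hull descriptions for the critical node problem on arbitrary connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull of the feasible solutions of the critical node problem, in which at most $K$ nodes of a graph are deleted so as to disconnect node pairs. Di Summa, Grosso and Locatelli described this polytope, without the cardinality constraint, for paths, cliques with at most four nodes and the cycle of length 4. We describe it, using additional variables, for every connected graph with $N\ge3$ nodes and every $1\le K\le N$. The description has size $O(NK^2c)$, where $c$ is the number of connected node sets with at most $K$ neighbors. Our main result is that every linear description, with or without additional variables, has at least $c^{1/42}$ inequalities. Hence $c$ determines the size of a smallest description up to a fixed polynomial, on each such instance. We also give a smaller description for cycles and determine the values of $K$ for which a clique inequality induces a facet.

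**Keywords:** Critical Node Problem, Convex Hull, Extended Formulations, Valid Inequalities

## 1 Introduction

The *critical node problem* (CNP) asks for a set $S$ of at most $K$ nodes of an undirected graph $G=(V,E)$ such that as few node pairs as possible remain connected in $G[V\setminus S]$. We are interested in the convex hull $P_K(G)$ of its feasible solutions, and in the number of inequalities needed to describe it.

Arulselvan et al. [2] introduce an integer programming model for the CNP and prove that the problem is NP-hard. Di Summa et al. [6] show that it is NP-hard even on trees when the node pairs carry weights.

Di Summa et al. [7] study the polytope obtained by dropping the cardinality constraint. They observe that the linear relaxation is exact for paths, and give complete descriptions for the cliques with three and four nodes and for the cycle of length 4. They also report that many further types of inequalities appear for the clique with five nodes.

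Andres et al. [1] study the closely related multi-separator polytope, in which every disconnected pair must be recorded as such. They characterize its canonical facets and obtain a complete description for paths when all node pairs are considered.

We extend the convex hull results of [7] to all connected graphs, with or without the cardinality constraint. Let $N=|V|\ge3$ and $1\le K\le N$, and let $c_K(G)$ count the connected node sets with at most $K$ neighbors. We prove that the least number $\operatorname{xc}(P_K(G))$ of inequalities in a description with additional variables satisfies

$$c_K(G)^{1/42}\ \le\ \operatorname{xc}(P_K(G))\ \le\ O\big(NK^2c_K(G)\big).$$

Thus a family of such instances has convex hull descriptions of polynomial size if and only if $c_K(G)$ is polynomially bounded. To our knowledge no such characterization was available, even for trees. Unlike those of [7], our descriptions are not lists of facets in the original variables. The lower bound applies to such lists as well.

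The upper bound uses the method of Martin et al. [12] for turning a dynamic program into a linear system. The main work lies in the lower bound, which has to hold for each individual graph and each $K$. It builds on the use of unique disjointness by Fiorini et al. [8] and on the induction of Kaibel and Weltge [10], which we extend to variables with many values. Gajarský et al. [9] prove related lower bounds for independent sets of given size in specially constructed graphs. We also use the fact that a graph whose spanning trees all have few leaves is a subdivision of a small graph (see Kleitman and West [11]). Bonnet et al. [5] use dynamic programming over connected sets in such graphs.

Section 2 fixes the model and the notation. Section 3 contains the general description and the main theorem. Section 4 treats cliques and cycles, and the Appendix proves the lower bounds.

## 2 Basic models

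From now on $G=(V,E)$ is a simple connected graph with $V=\{1,\dots,N\}$ and $N\ge3$, and $K$ is an integer with $1\le K\le N$. For $U\subseteq V$ we write $x(U)=\sum_{i\in U}x_i$, and $\Gamma(U)$ is the set of nodes outside $U$ with a neighbor in $U$. We call $U$ *connected* if it is nonempty and $G[U]$ is connected. We set

$$c_K(G)=\big|\{D\subseteq V: D\text{ is connected},\ |\Gamma(D)|\le K\}\big|.$$

The sets counted here are those that occur as a component after at most $K$ deletions. Note that $c_K(G)\ge N$, because each component $D$ of $G-v$ has $\Gamma(D)=\{v\}$.

We use the model of [7], with a variable $x_i$ for each node and a variable $y_{ij}=y_{ji}$ for each pair of distinct nodes. Let $\mathcal P(i,j)$ be the set of paths linking $i$ and $j$. The constraints are

$$x(V)\le K,\tag{1}$$

$$y_{ij}\le x(V(P)),\qquad P\in\mathcal P(i,j),\ i<j,\tag{2}$$

$$x_i,\ y_{ij}\in\{0,1\}.\tag{3}$$

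The polytope $P_K(G)$ is the convex hull of (1)–(3), and its vertices are the feasible solutions. The polytope studied in [7] is $P_N(G)$.

The *standard solution* of a set $S$ has $x_i=1$ exactly for $i\in S$, and $y_{ij}=1$ exactly when no path of $G-S$ links $i$ and $j$. Setting a $y$-component to zero preserves feasibility, so

$$(x,y^*)\in P_K(G),\quad 0\le y\le y^*\quad\Longrightarrow\quad(x,y)\in P_K(G).\tag{4}$$

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Equations are not counted. It does not increase when we pass to a face or to an affine image. If $\dim P\ge1$, then $\operatorname{xc}(P)>\dim P$.

As in [7], $P_K(G)$ is full-dimensional: it contains the origin, the unit vectors of the variables $x_i$, and the points with $x_i=y_{ij}=1$ and all other entries zero. Hence

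$$\operatorname{xc}(P_K(G))>N(N+1)/2.\tag{5}$$

## 3 Convex hull description

### 3.1 General graphs

We build a solution by deleting nodes one at a time and treating the resulting components separately. A pair $(U,h)$ records that at most $h$ further nodes may be deleted from $U\subseteq V$. The following *moves* are available at $(U,h)$.

- If $U$ is empty or connected, we may *keep* $U$. This move has no successor.
- If $U$ is connected and $h\ge1$, we may *delete* any $v\in U$. The successor is $(U\setminus\{v\},h-1)$.
- If $G[U]$ has several components, let $D$ be the one containing the smallest node of $U$. For each $g\in\{0,\dots,h\}$ we may *split* $U$, with the two successors $(D,g)$ and $(U\setminus D,h-g)$.

A *state* is a pair reachable from $s_0=(V,K)$. For a state $s$, let $M^+(s)$ be the set of moves at $s$, and let $M^-(s)$ be the set of moves that have $s$ as a successor. We write $[\,\cdot\,]$ for the indicator of a condition. With one variable $z_m\ge0$ for each move at each state, consider the system

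$$\sum_{m\in M^+(s)}z_m=[s=s_0]+\sum_{m\in M^-(s)}z_m\qquad\text{for every state }s,\tag{6}$$

$$x_v=\sum_{m\text{ deletes }v}z_m,\qquad v\in V,\tag{7}$$

$$0\le y_{ij}\le1-\sum_{m\text{ keeps a set containing }i,j}z_m,\qquad i<j.\tag{8}$$

**Proposition 1** *System (6)–(8), with $z\ge0$, projects onto $P_K(G)$. It has $O(NK^2c_K(G))$ variables and constraints.*

*Proof.* A *plan* for a state consists of a move at that state and a plan for each successor of the move. Successors have strictly smaller node sets, so plans are finite. By induction on $|U|$, a plan for $(U,h)$ deletes the nodes of a set $S\subseteq U$ with $|S|\le h$, each once, and the nonempty sets that it keeps are the components of $G[U\setminus S]$, each once. The same induction shows that every such $S$ arises from a plan.

Given a solution of (1)–(3), take a plan for $s_0$ that deletes the same nodes, and let $z_m$ count the uses of move $m$. Then (6)–(8) hold. Thus the projection contains $P_K(G)$.

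Conversely, let $(x,y,z)$ satisfy the system. Generate a random plan for $s_0$ by choosing, at each occurrence of a state $s$, a move $m\in M^+(s)$ with probability proportional to $z_m$. The choice is arbitrary if all these values are zero. By induction in order of decreasing $|U|$, the expected number of occurrences of $s$ is the right-hand side of (6), and the expected number of uses of $m$ is $z_m$. The expected standard solution of the deleted set is therefore $(x,y^*)$, where $y^*_{ij}$ is the upper bound in (8). By (4), $(x,y)\in P_K(G)$.

It remains to count. Every move preserves the inequality $|\Gamma(U)|+h\le K$, so at most $c_K(G)$ connected sets occur in states. Every other nonempty set that occurs is obtained from one of these, say $D$, by deleting a node $v$ and discarding the first few components of $G[D]-v$, ordered by their smallest nodes. The number of components of $G[D]-v$ is at most the degree of $v$ in a fixed spanning tree of $G[D]$, and these degrees sum to less than $2N$. Hence at most $2Nc_K(G)$ disconnected sets occur. A connected set contributes at most $(K+1)(N+1)$ moves, and any other set at most $(K+1)^2$. Finally, (7)–(8) add $O(N^2)$ variables and constraints, and $N\le c_K(G)$. □

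For $K=N$ the counter $h$ can be omitted, and the same proof gives a system of size $O(Nc_N(G))$.

### 3.2 Size of the description

We now compare this system with all other linear descriptions. Let $\ell$ be the maximum number of leaves of a spanning tree of $G$, and let $k=\min\{K,\ell\}$.

**Theorem 2** *For every connected graph $G$ with $N\ge3$ nodes and every integer $1\le K\le N$,*

$$c_K(G)^{1/42}\ \le\ \operatorname{xc}(P_K(G))\ \le\ O\big(NK^2c_K(G)\big),\tag{9}$$

*where the implied constant is absolute. Moreover,*

$$\operatorname{xc}(P_K(G))\ \ge\ \max\left\{\Big(\frac{\ell}{3k}\Big)^k,\ \frac{c_K(G)}{N^3(230\,\ell/k)^k}\right\}\ \ge\ \sqrt{\frac{c_K(G)}{690^kN^3}}.\tag{10}$$

*Proof.* The upper bound is Proposition 1. For the lower bounds, see the Appendix. □

Since $K\le N\le c_K(G)$, both sides of (9) are bounded by fixed powers of $c_K(G)$. We have not optimized the exponent $1/42$, and we do not determine its best value. If $\ell$ is bounded, then (9)–(10) show that $\operatorname{xc}(P_K(G))$ and $c_K(G)$ differ by a factor $O(N^3)$ for all $K$.

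**Corollary 3** *A family of instances $(G,K)$ as in Theorem 2 has linear descriptions of $P_K(G)$ of size polynomial in $N$, additional variables being allowed, if and only if $c_K(G)$ is bounded by a polynomial in $N$.*

For a tree and $K=N$, the relevant quantity is the number of subtrees. A path with $\lfloor\log_2N\rfloor$ pendant nodes attached has a description of polynomial size. A star with $\lfloor\log_2N\rfloor$ equally subdivided edges does not. So the number of leaves alone does not decide the question.

For many graphs we obtain the exact order of growth.

**Corollary 4** *Fix $K\ge2$ and $\delta>0$. For connected graphs with at least $\delta N$ nodes of degree different from 2, we have $\operatorname{xc}(P_K(G))=\Theta(N^K)$.*

*Proof.* Lemma 11 in the Appendix gives $\ell\ge\delta N/10$. For large $N$ we thus have $k=K$, and (10) gives the lower bound $(\delta N/(30K))^K$. For the upper bound, write $(x,y^*)$ as a convex combination of the $O(N^K)$ feasible standard solutions and impose $0\le y\le y^*$. □

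The multi-separator polytope $\Xi(G)$ of [1], with all node pairs as interactions, is the convex hull of the standard solutions of all sets $S\subseteq V$.

**Corollary 5** *For every connected graph with $N\ge3$ nodes, $\frac13c_N(G)^{1/42}\le\operatorname{xc}(\Xi(G))\le O(Nc_N(G))$.*

*Proof.* Omit the counters and require equality in the upper bounds of (8). The proof of Proposition 1 shows that the resulting system describes $\Xi(G)$. This polytope is full-dimensional [1, Proposition 2], so $\operatorname{xc}(\Xi(G))>N(N+1)/2$. By (4),

$$\operatorname{xc}(P_N(G))\le\operatorname{xc}(\Xi(G))+N(N-1)\le3\operatorname{xc}(\Xi(G)),$$

and (9) applies. □

## 4 Special configurations

In this section we return to the two configurations analyzed in [7].

### 4.1 Clique inequalities

Let $Q$ be a clique of $G$ with $|Q|=q$, and let $t$ be an integer with $1<t<q$. The *clique inequality* of [7] is

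$$\sum_{i,j\in Q,\ i<j}y_{ij}\le(q-t)\,x(Q)+\binom t2.\tag{11}$$

Without the cardinality constraint, it is proved in [7] to induce a facet for $t\in\{2,q-1\}$, and conjectured to do so for all $1<t<q$. The substitution $X_{ij}=x_i+x_j-y_{ij}$ turns (11) into a clique inequality of the Boolean quadric polytope, so the conjecture essentially follows from Padberg's facet theorem for those inequalities [13]. We record the effect of the cardinality constraint, using the usual exchange argument.

**Proposition 6** *For $1<t<q$, inequality (11) induces a facet of $P_K(G)$ if and only if $t\le K$.*

*Proof.* If a feasible solution deletes $r$ nodes of $Q$, its slack in (11) is at least $(t-r)(t-r-1)/2$, with equality exactly when $y$ is maximal on the pairs in $Q$. Thus (11) is tight exactly when $r\in\{t-1,t\}$ and $y$ is maximal on these pairs. If $t>K$, all tight solutions satisfy the additional equation $x(V)=K$, and we do not have a facet.

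Let $t\le K$, and suppose that $ax+by=\gamma$ holds for all tight solutions. Take a tight solution that deletes only $t-1$ nodes of $Q$ and has $y=0$ on all pairs not contained in $Q$. For $v\notin Q$ we can raise $x_v$ to 1, and then any $y_{vj}$. Hence $a_v=b_{vj}=0$.

For $i\in Q$ put $\alpha_i=a_i+\sum_{j\in Q\setminus\{i\}}b_{ij}$. Every $R\subseteq Q$ of size $t-1$ or $t$ satisfies

$$\sum_{i\in R}\alpha_i-\sum_{i,j\in R,\ i<j}b_{ij}=\gamma.$$

Subtracting, we get $\alpha_i=\sum_{j\in R}b_{ij}$ whenever $|R|=t-1$ and $i\in Q\setminus R$. Given distinct $i,j,j'\in Q$, we can choose such an $R$ containing $j$ and avoiding $i,j'$. Exchanging $j$ with $j'$ gives $b_{ij}=b_{ij'}$. So all $b_{ij}$ within $Q$ have a common value $\beta$, and then $a_i=(t-q)\beta$ and $\gamma=\binom t2\beta$. The equation is therefore a multiple of (11) at equality. □

### 4.2 Cycles of arbitrary length

For cycles there is a simpler system than (6)–(8). We fix the number of deleted nodes, following the idea of Bartholdi et al. [4] for matrices with circular ones, and apply systematic sampling.

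**Proposition 7** *Let $G$ be a cycle and let $h$ be an integer with $2\le h\le N$. The convex hull of the solutions of (2)–(3) with $x(V)=h$ is described by this equation, inequalities (2) and the bounds $0\le x_i,y_{ij}\le1$.*

*Proof.* Let $(x,y)$ satisfy these constraints. Partition a circle of circumference $h$ into half-open arcs of lengths $x_i$, in the order of the cycle. Choose $\theta$ uniformly in $[0,1)$, and delete the nodes whose arcs contain one of $\theta,\theta+1,\dots,\theta+h-1$. Exactly $h$ nodes are deleted. Node $i$ is deleted with probability $x_i$, and a path $P$ is hit with probability $\min\{1,x(V(P))\}$.

The two paths $P,P'$ linking $i$ and $j$ cover $V$. As $h\ge2$, one of them is always hit. So $i$ and $j$ are disconnected with probability $\min\{1,x(V(P)),x(V(P'))\}\ge y_{ij}$. We conclude by lowering the $y$-components as in (4). □

For $h=1$ the convex hull is given by $x\ge0$, $x(V)=1$ and $0\le y_{ij}\le x_i+x_j$, since one deletion leaves a path. For $h=0$ it is the origin. Taking the convex hull of the union as in Balas [3], we obtain the following description of $P_K(G)$ for every cycle. It has size $O(KN^2)$, with $h$ ranging over $1,\dots,K$:

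$$\begin{aligned}
&x=\textstyle\sum_hx^h,\qquad y=\sum_hy^h,\qquad\sum_h\lambda_h\le1,\\
&x^h(V)=h\lambda_h,\qquad0\le x^h_i,\,y^h_{ij}\le\lambda_h,\\
&y^1_{ij}\le x^1_i+x^1_j,\qquad y^h_{ij}\le x^h(V(P))\quad(P\in\mathcal P(i,j)).
\end{aligned}$$

## References

[1] B. Andres, S. Di Gregorio, J. Irmai, L. F. Naumann, and S. Zhao. The canonical facets of multi-separator polytopes. arXiv:2608.16861, 2026.

[2] A. Arulselvan, C. W. Commander, L. Elefteriadou, and P. M. Pardalos. Detecting critical nodes in sparse graphs. *Computers & Operations Research*, 36:2193–2200, 2009.

[3] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[4] J. J. Bartholdi, J. B. Orlin, and H. D. Ratliff. Cyclic scheduling via integer programs with circular ones. *Operations Research*, 28:1074–1085, 1980.

[5] É. Bonnet, Y. Chang, J. Duron, C. Geniet, and O. Kwon. Moderately beyond clique-width: reduced component max-leaf and related parameters. arXiv:2604.19138, 2026.

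[6] M. Di Summa, A. Grosso, and M. Locatelli. Complexity of the critical node problem over trees. *Computers & Operations Research*, 38:1766–1774, 2011.

[7] M. Di Summa, A. Grosso, and M. Locatelli. Branch and cut algorithms for detecting critical nodes in undirected graphs. *Computational Optimization and Applications*, 53:649–680, 2012.

[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[9] J. Gajarský, P. Hliněný, and H. R. Tiwary. Parameterized extension complexity of independent set and related problems. arXiv:1511.08841, 2015.

[10] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53:397–401, 2015.

[11] D. J. Kleitman and D. B. West. Spanning trees with many leaves. *SIAM Journal on Discrete Mathematics*, 4:99–106, 1991.

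[12] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

[13] M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

[14] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.

## Appendix

## A Lower bounds

Write $\xi=\operatorname{xc}(P_K(G))$. We divide the sets counted by $c_K(G)$ into types. A face built from the leaves of a spanning tree bounds the number of types in terms of $\xi$. A second face, built from paths of nodes of degree 2, bounds the number of sets of each type. We first prove two lemmas that are used for both faces.

We need the following result of Yannakakis [14] (see also [8]). Let $P$ be a polytope with $\dim P\ge1$, and take finitely many points $p\in P$ and finitely many affine functions $f$ that are nonnegative on $P$. Then the set of pairs $(p,f)$ with $f(p)>0$ is a union of at most $\operatorname{xc}(P)$ Cartesian products.

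Let $X_1,\dots,X_r$ be disjoint nonempty finite sets with union $X$. A *transversal* is a subset of $X$ with exactly one element in each $X_i$. For a family $\mathcal A$ of transversals, with incidence vectors $\chi^A$, define

$$\operatorname{COR}(\mathcal A)=\operatorname{conv}\{\chi^A(\chi^A)^T:A\in\mathcal A\}.$$

**Lemma 8** *If $\operatorname{COR}(\mathcal A)$ is an affine image of a face of $P_K(G)$, then $\xi\ge(2/3)^r|\mathcal A|$.*

*Proof.* We may assume $|\mathcal A|\ge2$. On any ground set, let $\mu$ be the distribution of a random subset that contains each element independently with probability $1/3$. Given a family $\mathcal R$ of transversals and a family $\mathcal W$ of subsets of $X$, call $\mathcal R\times\mathcal W$ *clean* if $|A\cap W|\ne1$ for all its pairs $(A,W)$. Its *weight* is the sum of $\mu(W)$ over its disjoint pairs $(A,W)$.

We claim that every clean product has weight at most 1. This is clear for $r=0$, and we proceed by induction. Primed sets will be subsets of $X\setminus X_r$. For $Z\subseteq X_r$ put

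$$\begin{aligned}
\mathcal R_Z&=\{A':A'\cup\{a\}\in\mathcal R\text{ for some }a\in X_r\setminus Z\},\\
\mathcal W_Z&=\{W':W'\cup Y\in\mathcal W\text{ for some }Y\subseteq Z\}.
\end{aligned}$$

Here always $a\notin Y$, so $\mathcal R_Z\times\mathcal W_Z$ is clean. By induction its weight is at most 1.

Fix a transversal $A'$ of $X_1,\dots,X_{r-1}$ and a set $W'$ disjoint from it. Let

$$U=\{a\in X_r:A'\cup\{a\}\in\mathcal R\},\qquad\mathcal Y=\{Y\subseteq X_r:W'\cup Y\in\mathcal W\},$$

and let $d=|U|$. Since $\mathcal R\times\mathcal W$ is clean, every member of $\mathcal Y$ avoids $U$. The pairs extending $(A',W')$ thus contribute $\mu(W')\,d\,\mu(\mathcal Y)$ to its weight.

Now draw $Z\subseteq X_r$ according to $\mu$. The event $U\not\subseteq Z$ has probability $1-3^{-d}$ and implies $A'\in\mathcal R_Z$. The event $Z\setminus U\in\mathcal Y$ has probability $(3/2)^d\mu(\mathcal Y)$ and implies $W'\in\mathcal W_Z$. The two events are independent, so

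$$\Pr\big[(A',W')\in\mathcal R_Z\times\mathcal W_Z\big]\ge\frac{3^d-1}{2^d}\,\mu(\mathcal Y)\ge d\,\mu(\mathcal Y).$$

The last step uses $3^d-1\ge d2^d$. This is an equality for $d\le2$, and it follows for larger $d$ because $(d+1)2^{d+1}\le3d2^d$ when $d\ge2$. Multiply by $\mu(W')$ and sum over the disjoint pairs $(A',W')$. We find that the weight of $\mathcal R\times\mathcal W$ is at most the expected weight of $\mathcal R_Z\times\mathcal W_Z$, which proves the claim.

For $W\subseteq X$, the affine function

$$M\mapsto\sum_{i,j\in W}M_{ij}-2\sum_{i\in W}M_{ii}+1$$

takes the value $(|A\cap W|-1)^2$ at $\chi^A(\chi^A)^T$. By the result of Yannakakis, the disjoint pairs $(A,W)$ with $A\in\mathcal A$ are covered by at most $\operatorname{xc}(\operatorname{COR}(\mathcal A))\le\xi$ clean products. These pairs have total weight $(2/3)^r|\mathcal A|$. □

Constraints (2) bound $y$ from one side only. The next lemma lets us pass to a face on which the bounds that we need are attained.

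**Lemma 9** *Let $F$ be a face of $P_K(G)$, let $I$ be a finite set and let $\tau$ be an integer. Let $u_p$ and $w_{pq}$, for $p,q\in I$, be affine functions with $w_{pq}\ge u_pu_q$ at every vertex of $F$. Then the vertices of $F$ satisfying $\sum_pu_p=\tau$ and $w_{pq}=u_pu_q$ for all $p,q$ form the vertex set of a face.*

*Proof.* The affine function

$$\sum_{p,q}w_{pq}-2\tau\sum_pu_p+\tau^2=\sum_{p,q}(w_{pq}-u_pu_q)+\Big(\sum_pu_p-\tau\Big)^2$$

is nonnegative at the vertices of $F$, and it vanishes exactly at the stated ones. □

### A.1 Leaves of a spanning tree

**Lemma 10** *For every integer $1\le r\le k$ we have $\xi\ge\big(\frac23\lfloor\ell/r\rfloor\big)^r$. In particular,*

$$\xi\ge\Big(\frac{\ell}{3k}\Big)^k\qquad\text{and}\qquad\xi\ge2^{\lfloor k/3\rfloor}.\tag{12}$$

*Proof.* In a spanning tree with $\ell$ leaves, choose disjoint sets $X_1,\dots,X_r$ of $\lfloor\ell/r\rfloor$ leaves each, and let $X$ be their union. Let $F$ be the face defined by $x_v=0$ for $v\notin X$. For distinct $p,q\in X$ put

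$$u_p=w_{pp}=x_p,\qquad w_{pq}=x_p+x_q-y_{pq}.$$

Deleting leaves of a spanning tree does not disconnect the remaining nodes. So at a vertex of $F$, $x_p=x_q=0$ implies $y_{pq}=0$. It follows that $w_{pq}\ge u_pu_q$ at every vertex of $F$, with equality at the standard solutions.

Apply Lemma 9 with $\tau=r$. On the resulting face the inequalities $w_{pq}\ge0$ are valid. Impose $w_{pq}=0$ for all distinct $p,q$ in a common set $X_i$. Every vertex of this smaller face deletes a transversal, and every transversal occurs because $r\le K$. Hence $w$ maps the face onto $\operatorname{COR}(\mathcal A)$, where $\mathcal A$ is the family of all transversals, and Lemma 8 applies.

The first bound in (12) follows with $r=k$, since $\lfloor\ell/k\rfloor\ge\ell/(2k)$. The second is trivial for $k<3$, and otherwise follows with $r=\lfloor k/3\rfloor$. □

### A.2 Paths of nodes of degree 2

The following is a version of the known structure of graphs whose spanning trees have few leaves (see [11, 5]). We prove it in the form that we need.

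**Lemma 11** *There is a set $B\subseteq V$ with $|B|\le10\ell$ such that every node outside $B$ has degree 2 in $G$ and $G-B$ has at most $2\ell$ components. Each component is the interior of a path between two distinct nodes of $B$.*

*Proof.* Let $H$ be a spanning tree with $\ell$ leaves, and let $B_0$ be the set of nodes whose degree in $H$ is not 2. Then $|B_0|\le2\ell-2$, and $H$ consists of $|B_0|-1$ paths between nodes of $B_0$ whose interiors avoid $B_0$. Let $B$ be the set of nodes at distance at most 2 from $B_0$ in $H$. Each of these paths has at most four interior nodes in $B$, so $|B|\le10\ell$. It now suffices to show that every edge of $G$ at a node $u\notin B$ belongs to $H$.

Suppose that $uv$ is not an edge of $H$. Let $u,u_1,u_2,\dots$ be the path of $H$ from $u$ to $v$, where possibly $u_2=v$. The nodes $u,u_1,u_2$ have degree 2 in $H$. Replace the edge $u_1u_2$ by $uv$, so that $u_1$ becomes a leaf. If $v=u_2$, no leaf is lost. Otherwise $u_2$ also becomes a leaf, and only $v$ can cease to be one. In both cases we obtain a spanning tree with more than $\ell$ leaves, a contradiction. □

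We call the components of $G-B$ *threads*. The two nodes of $B$ adjacent to a thread are its *ends*.

Let $D$ be a connected set that meets $B$, put $S=\Gamma(D)$, and assume $|S|\le K$. We make two observations.

First, $|S|\le k$. Indeed, we can attach the nodes of $S$ as leaves to a spanning tree of $G[D]$, and extend the result to a spanning tree of $G$ one node at a time. No step decreases the number of leaves, so $|S|\le\ell$.

Second, for a thread $T$ let $m_T=|S\cap T|$. Each component of $G[D\cap T]$ is adjacent to an end of $T$ that lies in $D$. Hence $m_T$ is at most the number of ends of $T$ in $D$, and in particular $m_T\le2$.

**Lemma 12** *For every such set $D$ we have $\prod_T|T|^{m_T}\le N^2\,6^k\,\xi$.*

*Proof.* We construct paths in $G$, called legs, and a face on which exactly one node of each leg is deleted.

*Step 1: the legs.* Call a thread that meets $S$ *inner* if both its ends are in $D$, and *outer* otherwise. An outer thread has exactly one end in $D$ and has $m_T=1$.

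Let $T_1,T_2,\dots$ be the inner threads in order of nonincreasing size, and let $h=\sum_jm_{T_j}$. There are at least $h/2$ inner threads. List their sizes in this order, writing $|T_j|$ exactly $m_{T_j}$ times. Entries $2j-1$ and $2j$ of the list are at most $|T_j|$, so

$$\prod_j|T_j|^{m_{T_j}}\le N\prod_{j\le\lfloor h/2\rfloor}|T_j|^2.\tag{13}$$

Call $T_j$ *selected* if $j\le\lfloor h/2\rfloor$ and $|T_j|\ge2$. Divide each selected thread into two subpaths whose sizes differ by at most one. These subpaths and the outer threads are the *legs*. Their number $r$ satisfies $r\le|S\setminus B|\le k$.

Each leg $e$ is adjacent to exactly one end $v^e_0\in D\cap B$. Number its nodes $v^e_1,\dots,v^e_{n_e}$ starting next to this end, and put $L_e=\lceil n_e/2\rceil$. An outer thread has size at most $2L_e$. A selected thread $T$ with legs $e,f$ satisfies $|T|^2\le16L_eL_f$. This is immediate if $|T|$ is even. If $|T|=2j+1$, one of the two legs has odd size, and $16L_eL_f\ge4j(j+2)\ge(2j+1)^2$. Together with (13), this gives

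$$\prod_T|T|^{m_T}\le N\,4^r\prod_eL_e.\tag{14}$$

It remains to prove that $\prod_eL_e\le N(3/2)^r\xi$, and we may assume $r\ge1$.

*Step 2: moving the deleted nodes.* For $a\in\prod_e\{1,\dots,L_e\}$ define

$$S(a)=(S\cap B)\cup\{v^e_{2a_e-1}:e\text{ is a leg}\}.$$

Then $|S(a)|\le|S|\le K$. We say that $v^e_i$ is *before the cut* if $i<2a_e-1$, and *beyond the cut* if $i>2a_e-1$. We claim that one component of $G-S(a)$ contains all the nodes before the cuts and none of those beyond the cuts.

Let $D_0$ be obtained from $D$ by removing all threads that meet $S$. It contains $D\cap B$. It is connected, because a path of $G[D]$ between two nodes of $D_0$ could enter a removed thread only by traversing all of it, including a node of $S$. Let $D(a)$ consist of $D_0$, the inner threads that are not selected, and the nodes before the cuts. This set is connected, avoids $S(a)$ and contains no node beyond a cut.

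A node of $\Gamma(D_0)$ lies in $S\cap B$, or lies in an inner thread that is not selected, or is the first node of a leg. In each case it belongs to $D(a)\cup S(a)$. The nodes of $D(a)\setminus D_0$ have degree 2, and both their neighbors belong to $D(a)\cup S(a)$. Thus $\Gamma(D(a))\subseteq S(a)$, and $D(a)$ is the required component.

*Step 3: the face.* Let $P_e$ be the path $v^e_0,\dots,v^e_{2L_e-1}$, and let $y_e$ be the variable of its two extreme nodes. Impose

- $x_v=1$ for $v\in S\cap B$;
- $x_v=0$ for every node $v$ that belongs to none of the sets $S(a)$;
- $y_e=1$ and $y_e=x(V(P_e))$ for every leg $e$.

Each equation makes a valid inequality tight, so we obtain a face $F$. A vertex of $F$ deletes exactly one node of each $P_e$, so its deleted set is some $S(a)$. Conversely, by Step 2, the standard solution of every $S(a)$ belongs to $F$.

*Step 4: the products.* Let $I=\{(e,s):1\le s<L_e\}$. For $p=(e,s)\in I$ define

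$$v_p=v^e_{2s},\qquad u_p=\sum_{j=s+1}^{L_e}x_{v^e_{2j-1}}.$$

At a vertex of $F$ that deletes $S(a)$ we have $u_p=[a_e>s]$. The node $v_p$ is before the cut if $u_p=1$, and beyond the cut otherwise.

Take $p=(e,s)$ and $q=(f,t)$ with $e\ne f$. By Step 2, the nodes $v_p,v_q$ are connected in $G-S(a)$ if $u_p=u_q=1$, and disconnected if $u_p\ne u_q$.

Suppose that $u_p=u_q=0$ and that a path $R$ of $G-S(a)$ links $v_p$ and $v_q$. If $R$ contains a leg node other than $v_p,v_q$, then it contains both neighbors of that node. As $R$ avoids $S(a)$, it therefore meets no third leg, no node $v^e_i$ with $1\le i<2s$, and no node $v^f_i$ with $1\le i<2t$. So $R$ also avoids $S(a')$ for every $a'$ with $a'_e\le s$ and $a'_f\le t$. Hence, among the choices of $a$ with $u_p=u_q=0$, the two nodes are either always connected or never connected. Put $\varepsilon_{pq}=1$ in the first case and $\varepsilon_{pq}=0$ in the second.

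At every vertex of $F$ we now have

$$1-y_{v_pv_q}\ge u_pu_q+\varepsilon_{pq}(1-u_p)(1-u_q),$$

with equality at the standard solutions. Equivalently, the affine function

$$w_{pq}=\frac{1-y_{v_pv_q}-\varepsilon_{pq}(1-u_p-u_q)}{1+\varepsilon_{pq}}$$

satisfies $w_{pq}\ge u_pu_q$, with equality at the standard solutions. For $p=(e,s)$ and $q=(e,t)$ on the same leg, put $w_{pq}=u_{(e,\max\{s,t\})}$. This equals $u_pu_q$ at every vertex of $F$.

*Step 5: the bound.* The sum $\sum_pu_p=\sum_e(a_e-1)$ takes at most $N$ values. Some value $\tau$ is therefore attained by a family $\mathcal A$ of at least $\frac1N\prod_eL_e$ vectors $a$. We take all the vectors attaining $\tau$, and regard them as transversals of $r$ disjoint sets of sizes $L_e$.

Let $F'$ be the face given by Lemma 9 for this $\tau$. The sets deleted by its vertices are exactly the $S(a)$ with $a\in\mathcal A$. With the conventions $u_{(e,0)}=1$ and $u_{(e,L_e)}=0$, we have

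$$[a_e=s]=u_{(e,s-1)}-u_{(e,s)}.$$

Since $u_pu_q=w_{pq}$ at the vertices of $F'$, every product $[a_e=s][a_f=t]$ agrees there with an affine function. Thus $\operatorname{COR}(\mathcal A)$ is an affine image of $F'$. Lemma 8 gives $\prod_eL_e\le N(3/2)^r\xi$, and the lemma follows from (14) and $r\le k$. □

### A.3 Proof of Theorem 2

Consider the sets $D$ counted by $c_K(G)$. Those that avoid $B$ are subpaths of threads. There are at most $N(N+1)/2$ of them, which is less than $\xi$ by (5).

For any other set $D$, with $S=\Gamma(D)$, define its *type* as the set $S\cap B$ together with the numbers $m_T$. Take a ground set with one element for each node of $B$ and two for each thread. By Lemma 11 it has at most $14\ell$ elements, and each type can be encoded by a subset of size $|S|\le k$. The number of types is therefore at most

$$\sum_{j=0}^k\binom{14\ell}{j}\le\Big(\frac{14\,\mathrm e\,\ell}{k}\Big)^k.$$

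Within a type there are at most $\prod_T|T|^{m_T}$ choices of $S$. Each of them gives at most $N$ choices of $D$, because $D$ is a component of $G-S$. By Lemma 12, a type contains at most $N^36^k\xi$ sets. Since $84\,\mathrm e<229$,

$$c_K(G)\le\xi+N^3\Big(\frac{84\,\mathrm e\,\ell}{k}\Big)^k\xi\le N^3\Big(\frac{230\,\ell}{k}\Big)^k\xi.$$

With (12), this proves the first inequality of (10). The second follows by taking the geometric mean of the two terms.

We thus have $c_K(G)\le N^3\,690^k\,\xi^2$. By (5), $N^3\le\xi^2$ and $\xi\ge7$. By (12), $2^k\le4\xi^3$, and so

$$690^k\le2^{10k}\le2^{20}\xi^{30}\le\xi^{38}.$$

Hence $c_K(G)\le\xi^{42}$, which is the lower bound in (9). □
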